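# Nested lenses in Minkowski space push queue fluctuations below the KPZ scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to board $N$ infinitely thin passengers is the length of the longest chain among $N$ random points in a square. For uniform points, its variance has the Kardar–Parisi–Zhang (KPZ) order $N^{1/3}$. We show that lenses placed inside lenses lower this exponent. For every $1<\alpha<2$ we construct a fixed density, arbitrarily close to uniform in $C^{1,\alpha-1}$, whose variance exponent is strictly below $1/3$. The smoothness threshold is sharp: every positive density with a Lipschitz gradient gives variance $N^{1/3}$ up to logarithmic factors. As $\alpha\to2$, the infimum of the exponents of positive $C^{1,\alpha-1}$ densities is $1/3-(2-\alpha)/18+O((2-\alpha)^{3/2})$. The exponent can also be lowered with just two groups, fast and slow passengers, if their placement may depend on $N$.

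---

*Introduction.—* The longest causal chain among random events in spacetime follows a curve of maximal proper time. This principle gives the leading order of longest increasing subsequences [1] and of airplane boarding times [2]. For $N$ uniform events in flat two-dimensional spacetime, Baik, Deift and Johansson proved that the variance has order $N^{1/3}$ [3].

In a *lens*, many maximal curves leave a source and meet again with equal proper time. Bachmat, Erland, Frette and Kaupužs used a lens to hide slow passengers in a boarding queue [4]. Their simulations indicated a variance of smaller order than $N^{1/3}$, and they proposed that lenses minimize it. This raises a basic question: how far can the design of a medium reduce its fluctuations?

Earlier results do not suggest that the exponent can decrease. Confining chains to a narrow strip increases it [5]. In disk scheduling, a continuum of maximal curves changes the second-order term only by a logarithmic factor [6]. We know of no earlier example of a density, bounded above and away from zero, with an exponent below $1/3$.

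Here we prove that no smooth lens gains more than a power of $\log N$, whereas a lens whose rays are themselves made of lenses gains a power of $N$. The nested lens embeds in the plane the diamond lattice, on which directed polymers were studied by Derrida, Griffiths and Cook [7]. It needs branching geodesics, which are classically known to occur below $C^{1,1}$ regularity [8].

*Boarding process.—* A passenger is a point $(q,r)\in[0,1]^2$, where $q$ is the queue position and $r$ the row. Passengers are infinitely thin, so a blocking chain is a sequence increasing in both coordinates. A policy is a probability density $\rho$. The boarding time $L_N(\rho)$ is the length of the longest chain among $N$ independent samples. The associated metric is $ds^2=\rho\,dq\,dr$, so $\sqrt\rho$ acts as a refractive index.

For $1<\alpha\le2$, write $\mathcal C^\alpha=C^{1,\alpha-1}$. Thus $\mathcal C^2$ means a Lipschitz gradient. Put
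$$\chi(\alpha)=\frac{\alpha}{2+2\alpha}.$$

**Theorem 1.** For each $1<\alpha<2$ there is an exponent $\chi'<1/3$, with $\chi'\le\chi(\alpha)+C_0(2-\alpha)^{3/2}$ and $C_0$ absolute, such that the following holds. Arbitrarily close to $1$ in $\mathcal C^\alpha$ there is a density $\rho$, independent of $N$ and with uniform marginals, for which
$$\operatorname{Var}L_N(\rho)=O(N^{\chi'}).$$

**Theorem 2.** Let $1<\alpha\le 2$, and let $\rho\in\mathcal C^\alpha$ be positive on the closed square. For some $c>0$ and all large $N$,
$$\operatorname{Var}L_N(\rho)\ge cN^{\chi(\alpha)}(\log N)^{-20}.$$
If $\alpha=2$, then also $\operatorname{Var}L_N(\rho)=O(N^{1/3}\log^4N)$.

Theorem 2 assumes nothing about the number or nondegeneracy of maximal curves. Since $\chi(\alpha)=1/3-(2-\alpha)/18+O((2-\alpha)^2)$, the two theorems give the expansion in the abstract.

In the two-group model of [4], the points are uniform. Those in a set $\mathcal S$ are slow and have weight $T>1$, and the others have weight $1$. The boarding time is the largest weight of a chain.

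**Theorem 3.** There is $\delta_0>0$ such that, for every $T>1$, there are sets $\mathcal S_N$ of area at least $1/(32T^2)$ for which the boarding time has mean $(2+o(1))\sqrt N$ and variance $O(N^{1/3-\delta_0})$.

This mean is asymptotically that of fast passengers alone, so the slow ones remain hidden.

We use the following conventions. Put $n=\sqrt N$, $\lambda=\log^2n$, $A=(0,0)$ and $B=(1,1)$, and write $q=t+x$, $r=t-x$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Positive constants $c,C$ may change from line to line.

We may replace the sample by a Poisson process $\Pi$ of intensity $n^2\rho$. Indeed, both can be placed w.o.p. between Poisson samples of mean sizes $N\pm\lambda n$. The smaller sample arises from the larger by deleting points with probability $O(\lambda/n)$. An optimal chain has $O(n)$ points and so loses $O(\lambda)$ of them w.o.p. Errors of this size do not affect any of the theorems.

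For $z\le z'$, let $L(z,z')$ be the longest chain length in the rectangle $(z,z']$. Let $D(z,z')$ be the supremum of $\int ds$ over increasing curves from $z$ to $z'$, and let $\langle z,z'\rangle=\sqrt{\Delta q\,\Delta r}$ be its flat value. A *path* is the polygonal line through a chain and two given endpoints. Both $L$ and $D$ are superadditive, and $L$ is additive along an optimal path.

For a rate-one process in a rectangle of area $s^2$, and all large $s$ and $y$,
$$P(|L-2s|\ge ys^{1/3})\le2e^{-cy^{3/2}}.$$
This is due to [3,9] and is stated in this form in [10, Theorems 1.2 and 1.3]. Monotonicity and a union bound over a fine grid give, w.o.p. and simultaneously for all $z\le z'$ in $[-n^2,n^2]^2$,
$$|L(z,z')-2\langle z,z'\rangle|\le\lambda(1+\langle z,z'\rangle)^{1/3}.\tag{1}$$
We also use the following elementary inequality, for $0\le p=(q,r)\le p'=(q',r')$:
$$\langle0,p\rangle+\langle p,p'\rangle\le\langle0,p'\rangle\Big[1-\tfrac12\big(q/q'-r/r'\big)^2\Big].\tag{2}$$
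Together they give a standard straightness estimate, in the manner of [11].

**Lemma 1.** Assume (1). Let $\lambda^2\le\tau\le S$ and $S/2\le S'\le2S$. Suppose a path from $0$ to $(S,S')$ is within $\lambda\tau^{1/3}$ of optimal. Then each of its points with $q\ge\tau$ satisfies $|r/q-S'/S|\le C\sqrt\lambda\,\tau^{-1/3}$.

*Proof.* For $p\le p'$ on the path, $L(0,p)+L(p,p')\ge L(0,p')-\lambda\tau^{1/3}$. Suppose $r'/q'\in[1/4,4]$ and $q\ge\max(\tau,q'/2)$. Then (1) and (2) give $|r/q-r'/q'|\le C\sqrt\lambda\,q^{-1/3}$. Start at the endpoint, halve $q$ repeatedly, and sum. The sum is $o(1)$, so the slopes remain in $[1/4,4]$. ∎

*Nested lens construction.—* Fix integers $m\ge4$ and $h\ge2$. Put $\alpha=2-2/m$ and $M=2^{8h+2}$, and let $\varepsilon>0$ be small. Through Eq. (5), constants depend only on $m$ and $h$.

The building blocks are spindles with cusped tips. For $j\ge0$, set $\varepsilon_j=\varepsilon(32M)^{-j}$ and
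$$b_j(t)=\varepsilon_j[t(1-2^jt)]^m\quad(0\le t\le2^{-j}),\qquad\Omega_j(a)=\{|x|<a\,b_j(t)\},$$
with $b_j=0$ outside this interval. Write $b=b_j(t)$, and let $\hat t$ be the distance from $t$ to the nearer end of the interval. Then $b\asymp\varepsilon_j\hat t^{\,m}$ and $|b_j^{(k)}|\le C_kb/\hat t^{\,k}$. In particular,
$$b/\hat t\le C\varepsilon_j^{1/m}b^{\alpha/2}.\tag{3}$$

Each spindle will contain two lenses in series, and each lens will consist of $M$ smaller spindles in parallel. For $j\ge1$, $\iota\in\{0,1\}$ and $1\le i\le M$, define the order-preserving map
$$\Phi(q,r)=\big(q+\psi(q),\,r-\psi(r)\big)+\iota2^{-j}(1,1),\qquad\psi=10i\,b_j.$$
On $\Omega_j(4)$, apart from the translation, $\Phi$ changes $t$ by
$$G=\tfrac12[\psi(t+x)-\psi(t-x)]=O(b^2/\hat t)$$
and changes $x/b_j(t)$ by $10i+O(\varepsilon)$. Also $32Mb_j(t)\le b_{j-1}(t+\iota2^{-j})$. Hence the $2M$ images of $\Omega_j(4)$ are disjoint and lie in $\Omega_{j-1}(1/2)$.

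A *cell* $\omega$ of level $j$ is given by a composition $\Psi_\omega=\Phi_1\circ\dots\circ\Phi_j$, with one such map from each level. The root has level $0$ and $\Psi_\omega=\mathrm{id}$. Put $\omega(a)=\Psi_\omega(\Omega_j(a))$ and $t_\omega=\sum_k\iota_k2^{-k}$. Because $\sum\varepsilon_j<\infty$, the maps $\Psi_\omega^{\pm1}$ have uniformly bounded first and second derivatives.

We next synchronize the cells. Let $\eta$ be a smooth cutoff, equal to $1$ on $[-3,3]$ and to $0$ outside $[-7/2,7/2]$. Define a time function
$$u=t-\sum_{\omega\ne\text{root}}\big[\eta(x/b_j)\,G\big]\circ\Psi_\omega^{-1},$$
where $j$ and $G$ belong to the last map in $\omega$, and each term is zero outside $\omega(4)$. Let $u_j$ be the partial sum through level $j$. By induction, in the coordinates of a level-$j$ cell,
$$u_{j-1}=t_\omega+t+G,\qquad u_j=t_\omega+t+(1-\eta)G\qquad\text{on }\Omega_j(4).\tag{4}$$

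To check regularity we use a simple criterion, for $1<\gamma\le2$. Suppose $F$ is smooth in an open set $O$, vanishes outside it, and satisfies
$$|\nabla^kF|\le a\operatorname{dist}(\cdot,O^c)^{\gamma-k}\qquad(k=0,1,2).$$
Then $\|F\|_{\mathcal C^\gamma}\le Ca$ on the square. To see this, use the case $k=2$ for two points whose separation is less than half their distance to $O^c$, and the case $k=1$ otherwise.

Both $F=G$ and $F=\eta G$ satisfy $|\partial_t^l\partial_x^kF|\le Cb^{2-k}\hat t^{\,-1-l}$ for $k+l\le3$. The function
$$R_j=\log\frac{\partial_qu_j\,\partial_ru_j}{\partial_qu_{j-1}\,\partial_ru_{j-1}}$$
can be computed in cell coordinates, because the Jacobians cancel. Using $4u_qu_r=u_t^2-u_x^2$ with (3) and (4), we find for $k\le2$
$$|\nabla^kR_j|\le C(b/\hat t)^2b^{-k}\le C\varepsilon_j^{2/m}b^{\alpha-k},\qquad|\nabla^k(u_j-u_{j-1})|\le C\varepsilon_j^{1/m}b^{1+\alpha/2-k}.$$
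On the supports of these functions, $b$ is comparable to the distance to the complement of $\omega(4)$. Apply the criterion at each level and sum. This gives $u\in\mathcal C^{1+\alpha/2}$, with $u_q,u_r$ close to $1/2$, and $\|\log(4u_qu_r)\|_{\mathcal C^\alpha}\le C\varepsilon^{2/m}$.

Finally, we lower the density between the spindles. Let $O_j$ be $\Omega_j(3)$ with the closures of its $2M$ children $\Phi(\Omega_{j+1}(1))$ removed. Let $O_{\rm out}$ be the complement of $\overline{\Omega_0(1)}$. Every proper open set $O$ has a regularized distance $\Delta_O\asymp\operatorname{dist}(\cdot,O^c)$. It is smooth in $O$ and satisfies $|\nabla^k\Delta_O|\le C_k\operatorname{dist}(\cdot,O^c)^{1-k}$, with universal constants [12]. The *nested lens* is
$$\rho=4u_qu_r\,e^{-2V},\qquad V=\varepsilon\Delta_{O_{\rm out}}^\alpha+\varepsilon\sum_\omega\Delta_{O_j}^\alpha\circ\Psi_\omega^{-1}.$$
The sets $\Psi_\omega(O_j)$ with levels of equal parity are disjoint. The criterion therefore gives
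$$\|\log\rho\|_{\mathcal C^\alpha}\le C\varepsilon^{2/m}.\tag{5}$$
From now on $\varepsilon$ is fixed, and constants may depend on it.

Choosing an index $i$ for every dyadic interval selects a cell over each such interval. The axes of the selected level-$j$ cells join into a curve $\gamma_j(t)=\Psi_\omega(t-t_\omega,t-t_\omega)$. These curves converge in $C^1$, and we call the limit a *ray*. By (4), every ray satisfies
$$u(\gamma(t))=t,\qquad\gamma'=v(\gamma),\qquad v=\Big(\frac1{2u_q},\frac1{2u_r}\Big).$$
All rays pass through the three *foci* $A$, $(\frac12,\frac12)$ and $B$. Their union $\Sigma$ is compact. Put
$$\delta(z)=\min_\gamma|z-\gamma(u(z))|\asymp\operatorname{dist}(z,\Sigma).$$

We claim that $V\asymp\delta^\alpha$. The upper bound holds because $\Sigma$ misses all the open sets used to define $V$. For the lower bound we use two facts about a point of $\overline{\omega(a)}$, with $a\le3$, where the local width is $b$:

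- It is within $Cb$ of $\Sigma$, since a ray runs from tip to tip in $\overline{\omega(1/2)}$.
- It is at least $cb$ away from the complement of $\omega(a+1/2)$.

Given $z\notin\Sigma$, take the deepest cell with $z\in\omega(2)$. Let $p$ be the nearest point outside $\Psi_\omega(O_j)$. If $p\notin\omega(3)$, apply the two facts at $z$. Otherwise $p\in\overline{\omega'(1)}$ for a child $\omega'$, while $z\notin\omega'(2)$, and we apply them at $p$. In both cases $\operatorname{dist}(z,\Sigma)\le C|z-p|$. If $z\notin\Omega_0(2)$, use $O_{\rm out}$ in the same way. This proves the claim.

Now parametrize an increasing curve $\zeta$ by $u$, and set $a=u_qq'=1-u_rr'$. Its deficit of proper time is
$$\Delta u-\int ds=\int\Big[1-2e^{-V}\sqrt{a(1-a)}\Big]du\asymp\int\big(|\zeta'-v|^2+\delta^\alpha\big)\,du.\tag{6}$$
Comparison with the nearest ray gives $|d\delta/du|\le|\zeta'-v|+C\delta^{\alpha/2}$ almost everywhere. Multiplying by $\delta^{\alpha/2}$ yields
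$$\Delta u-\int ds\ge c\int\big|d(\delta^{1+\alpha/2})\big|.\tag{7}$$

The construction can equally start from $\Omega_j$ as its root. This gives a density $\rho_j$ with foci $A$, $2^{-j-1}B$ and $2^{-j}B$, and all the bounds above are uniform in $j$. The form $u_qu_r\,dq\,dr$ is invariant under the maps $\Phi$, so the family is *exactly self-similar*. On each child $\Phi(\Omega_{j+1}(1))$, the measure $\rho_j\,dq\,dr$ is the image of $\rho_{j+1}\,dq\,dr$, and the two time functions differ by a constant.

*Chains in a curved medium.—* In this section $\rho$ is any positive $\mathcal C^\alpha$ function, with $1<\alpha\le2$. Constants depend only on $\alpha$ and $\|\log\rho\|_{\mathcal C^\alpha}$. We first flatten the metric along a curve.

**Lemma 2.** Every nondegenerate rectangle $[z,z']$ has an increasing chart $(f(q),g(r))$ onto a square $[0,S]^2$, with $S\asymp n\langle z,z'\rangle$, $f'\asymp S/\Delta q$ and $g'\asymp S/\Delta r$. In this chart the intensity $\tilde\rho$ of $\Pi$ satisfies
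$$|\log\tilde\rho(q,r)|\le C(|q-r|/n)^\alpha.$$

*Proof.* Let $\varphi=\log\rho$ and $z=(q_0,r_0)$. For an increasing graph $r=\gamma(q)$ from $z$ to $z'$, put
$$\varphi_1(q)=\int_{q_0}^q\varphi_q(y,\gamma(y))\,dy,\qquad\varphi_2(r)=\int_{r_0}^r\varphi_r(\gamma^{-1}(y),y)\,dy.$$
Choose $f,g$ onto a common interval $[0,S]$ with $f'g'=n^2e^{\varphi(z)+\varphi_1+\varphi_2}$. The functions $\varphi_1,\varphi_2$ are bounded independently of $\gamma$, which gives the stated sizes.

For large $C$, the map $\gamma\mapsto g^{-1}\circ f$ is thus a continuous self-map of the compact convex set of graphs with slopes in $[C^{-1},C]\,\Delta r/\Delta q$. Take a fixed point, by Schauder's theorem. The chart sends this graph to the diagonal.

The error $\varphi-\varphi(z)-\varphi_1-\varphi_2$ vanishes on the graph. Let $d_1,d_2$ be the horizontal and vertical distances from a point to the graph. Horizontal integration bounds the error by $Cd_1d_2^{\alpha-1}$, and vertical integration bounds it by $Cd_2d_1^{\alpha-1}$. It is therefore at most $C(d_1d_2)^{\alpha/2}$. Finally, $n^2d_1d_2\asymp|f(q)-g(r)|^2$. ∎

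We couple processes of different intensities by taking the points of one Poisson process in $\mathbb R^2\times(0,\infty)$ that lie below the graph of each intensity. Given $W\le n$, let $\Pi^\pm$ be homogeneous processes in the chart, with rates $\exp(\pm C(W/n)^\alpha)$. Then $\Pi^-\subset\Pi\subset\Pi^+$ in the strip $|q-r|\le W$. Denote their chain lengths by $L^\pm$.

**Lemma 3.** Let $0\le y\le S/2$. Suppose, for a sufficiently large constant $C_1$, that
$$W\ge C_1\big(y+\sqrt\lambda(1+S)^{2/3}\big),\qquad C_1S(W/n)^\alpha\le W^2/S.$$
Then w.o.p. all optimal $\Pi$-paths from $0$ to $z=(S,S-y)$ stay in the strip, and between these endpoints
$$L^-\le L\le L^+\le L^-+CS(W/n)^\alpha+C\lambda.$$

*Proof.* By (1) and (2), optimal $\Pi^-$-paths stay in the strip. Hence
$$L\ge L^-\ge2\langle0,z\rangle-CS(W/n)^\alpha-C\lambda(1+S)^{1/3}.$$
Consider a $\Pi$-path whose largest value of $|q-r|$ lies in $(W',2W']$, where $W'=2^kW\le S$. Its points belong to the homogeneous process of rate $\exp(C(2W'/n)^\alpha)$. By (1) and (2), their number is at most
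$$2\langle0,z\rangle+CS(W'/n)^\alpha-cW'^2/S+C\lambda(1+S)^{1/3}.$$
Since $\alpha\le2$, the negative term dominates the errors for every $k\ge0$. Such a path is not optimal, so $L\le L^+$. The last inequality follows by thinning an optimal $\Pi^+$-chain. ∎

**Lemma 4.** Put $\sigma=n^{\chi(\alpha)}$ and $\ell=\sigma^3/n$. W.o.p., for all $z\le z'$ in the unit square,
$$|L(z,z')-2nD(z,z')|\le C\lambda\sigma\big(1+|z'-z|/\ell\big).$$

*Proof.* Note that $n^\alpha=\sigma^{2+2\alpha}$. If $|z'-z|\le c\ell$, Lemma 3 applies with $y=0$ and $W=C\sqrt\lambda\,\sigma^2$. With (1), it gives $L=2S+O(\lambda\sigma)$. The same dyadic comparison, applied to proper times, gives $nD=S+O(\lambda\sigma)$.

Take a union bound over a grid of mesh $n^{-3}$. The estimate extends off the grid by monotonicity, since moving an endpoint by $a$ changes $D$ by $O(\sqrt a)$.

For distant endpoints, cut an optimal path into pieces of diameter at most $c\ell$. Superadditivity of $D$ gives the upper bound. Cutting an almost maximal curve and using superadditivity of $L$ gives the lower bound. ∎

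For $\alpha=2$ we have $\ell=1$, so Lemma 4 proves the upper bound in Theorem 2.

*Variance reduction by nesting.—* In a flat medium, doubling the length multiplies fluctuations by $2^{1/3}$. We show that a level of nesting costs only a factor $2^{1/h}$. Control through ratios of tail probabilities is inspired by Bramson and Zeitouni [13].

**Lemma 5.** Let $h\ge2$ and $M=2^{8h+2}$. Given random variables $X_0,\dots,X_J$, let $Z_j,Z_j'$ be independent, each a maximum of $M$ independent copies of $X_j$. Suppose that $|X_J|\le\theta$, and that for $j<J$ there is a coupling with
$$|X_j-Z_{j+1}-Z'_{j+1}|\le\theta.$$
Then $X_0$ and $Z_0$ have standard deviation at most $C_h2^{J/h}\theta$.

*Proof.* Let $Q_Z(p)=\inf\{y:P(Z>y)\le p\}$, and define
$$g_k(Z)=\sup_{0<p\le1/2}\big[Q_Z(2^{-k}p)-Q_Z(p)\big].$$
Clearly $g_{2k}\le2g_k$. We claim that
$$g_k(Z_j)\le g_{k+2}(Z_{j+1})+2\theta\qquad(k+2\le4h).\tag{8}$$

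Write $Q=Q_{Z_{j+1}}$, $g=g_{k+2}(Z_{j+1})$ and $Y=Z_{j+1}+Z'_{j+1}$. Then $Y$ has the law of $Q(a)+Q(a')$, with $(a,a')$ uniform in the unit square. Fix $p\le1/M$, and consider
$$H=\{(a,a'):Q(a)+Q(a')>Q_Y(p)+g\}.$$
This set is symmetric, is closed under decreasing either coordinate, and has area at most $1/M$. On its half where $a\le a'$, we therefore have $a\le M^{-1/2}$, so $2^{k+2}a\le1/2$.

The map $(a,a')\mapsto(2^{k+2}a,a')$ sends this half into $\{Y>Q_Y(p)\}$. Comparing areas gives $2^{k+1}|H|\le p$. Thus
$$Q_Y(2^{-k-1}p)\le Q_Y(p)+g.$$
The maximum of $M$ copies of $Y$ has quantile function $Q_Y(\pi(p))$, where $\pi(p)=1-(1-p)^{1/M}$. This function differs from $Q_{Z_j}$ by at most $\theta$. Since $p/M\le\pi(p)\le2p/M$ for $p\le1/2$, (8) follows.

Applying (8) $h$ times gives $g_{2h}(Z_j)\le2g_{2h}(Z_{j+h})+2h\theta$. Also $g_k(Z_J)\le2\theta$ for every $k$. Hence all $g_{2h}(Z_j)$ are at most $\bar g=C_h2^{J/h}\theta$. The upper tail above the median $m_j=Q_{Z_j}(1/2)$ is then geometric, and $\|(Z_j-m_j)_+\|_2\le C\bar g$.

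For the lower tail, put $a_j=\|(m_j-Z_j)_+\|_2$. We have
$$m_j\le\theta+2Q\big(1/(4M)\big)\le\theta+2m_{j+1}+10\bar g.$$
The variable $(2m_{j+1}-Y)_+$ has $L^2$ norm at most $2a_{j+1}$ and vanishes with probability at least $1/4$. The minimum of $M$ independent copies has norm at most $2(3/4)^{(M-1)/2}a_{j+1}\le a_{j+1}/2$. Therefore $a_j\le2\theta+10\bar g+a_{j+1}/2$, and $a_j\le C\bar g$. This bounds the standard deviation of every $Z_j$, and hence that of $X_0$. ∎

*Nested lens convergence rates.—* We now prove Theorem 1. For $\alpha=2-2/m$, the scales in Lemma 4 are
$$\ell=n^{-1/(3m-2)},\qquad\sigma=\ell^{1-m}=n\ell^{2m-1}.$$
Work in any of the media $\rho_j$, on the event of Lemma 4. Put $\mu=\delta/\ell^m$, and define the *excess* $E(z,z')=L(z,z')-2n\Delta u$, where $\Delta u=u(z')-u(z)$. Three estimates hold.

**(a)** For $z\le z'$,
$$E(z,z')\le C\lambda\sigma(1+\Delta u/\ell)-c\sigma\big|\mu(z)^{1+\alpha/2}-\mu(z')^{1+\alpha/2}\big|.$$
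This follows from (7).

**(b)** If $z\le z'$, $\Delta u=\ell$ and $\mu(z)\ge\lambda$, then $E(z,z')\le-c\lambda^\alpha\sigma$.

Indeed, a curve from $z$ either keeps $\mu\ge\lambda/2$ or reaches $\mu=\lambda/2$. By (6) or (7), respectively, its deficit is at least $c\lambda^\alpha\sigma/n$. This dominates the error in Lemma 4.

**(c)** If one of $z,z'$ is a focus, the other has $\mu\le\lambda$, and $\Delta u\ge\ell$, then $z\le z'$ and
$$E(z,z')\ge-C\lambda\sigma(\lambda+\Delta u/\ell).$$
To see this, take the ray nearest to the second point, and remove the offset linearly over a time $\ell$. During that time $|\zeta'-v|\le C\lambda\ell^{m-1}$ and $\delta\le C\lambda\ell^m$. The curve is increasing, and (6) bounds its deficit by $C\lambda^2\sigma/n$.

Cells are too thin near their tips to separate the chains, so we trim the tips. Define
$$d=\ell^{(m-1)/(m+8h+7)},\qquad\theta=\lambda^2\sigma d/\ell,$$
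and let $J$ be the largest integer with $2^{-J}\ge4d$.

**Lemma 6.** Let $P<P'$ be foci with $u(P')-u(P)\ge4d$. Any chain in the slab $u(P)+d\le u\le u(P')-d$ has at most $L(P,P')-4nd+C\theta$ points.

*Proof.* Extend the chain to a path across the slab. Define the excess of a piece of this path as its number of chain points minus $2n\Delta u$. Let $z,z'$ be the first and last points of the path with $\mu\le\lambda$.

Suppose the piece before $z$ contains $k$ complete time intervals of length $\ell$. By (a) and (b), its excess is at most $C\lambda\sigma-ck\lambda^\alpha\sigma$. By (c), $E(P,z)\ge-C\theta-Ck\lambda\sigma$. Since $\alpha>1$, the excess of the piece is at most $E(P,z)+C\theta$.

The piece after $z'$ is treated in the same way. The middle piece has excess at most $E(z,z')$. By superadditivity, the total is at most $E(P,P')+C\theta$, which is the assertion. If $\mu>\lambda$ throughout, compare the whole path with $E(P,P')$ in the same way. ∎

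For $j\le J$, work in the medium $\rho_j$. Let $Y_j=E(A,2^{-j}B)$. Let $X_j$ be the longest chain length in
$$\Omega_j(1)\cap\{d\le u\le2^{-j}-d\},$$
minus $2n(2^{-j}-2d)$.

Split an optimal path for $Y_j$ at any point. Estimates (a) and (c) give $\mu^{1+\alpha/2}\le C\lambda/\ell$ there. Hence $\delta=o(\ell^{m-1})$ along the whole path. On the other hand, every cell of level at most $J$ has width at least $cd^{m+8h+7}=c\ell^{m-1}$ at times $d$ or more from its tips.

Recall that rays run in the sets $\overline{\omega(1/2)}$. The optimal path therefore stays in $\Omega_j(1)$ during the trimmed time interval. If $j<J$, it also stays in the union of the children $\omega(1)$ during each trimmed half-interval. These sets are open and disjoint, so it stays in a single child during each half.

By (a), the discarded pieces have excess at most $C\theta$. Thus $Y_j\le X_j+C\theta$, and Lemma 6 gives $X_j\le Y_j+C\theta$.

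By exact self-similarity, the $2M$ trimmed children carry independent copies of $X_{j+1}$. Let $Z_{j+1}$ and $Z'_{j+1}$ be their maxima over the two halves. The confinement just proved gives $Y_j\le Z_{j+1}+Z'_{j+1}+C\theta$. Lemma 6 on each half, with superadditivity at the middle focus, gives the reverse bound. Finally, (a) and (c) give $|Y_J|\le C\theta$. We have shown that, w.o.p.,
$$|X_J|\le C\theta,\qquad|X_j-Z_{j+1}-Z'_{j+1}|\le C\theta\quad(j<J).\tag{9}$$

Proceeding from level $J$ to level $0$, we can modify the variables so that (9) holds surely. A variable is changed only if its relation fails or one of its $2M$ inputs was changed. Since $(2M)^J$ is polynomial in $n$, the probability of changing $X_0$ is negligible. The modified variables and $L_N$ are polynomially bounded, so negligible events do not affect the variance. Lemma 5 now gives
$$\sqrt{\operatorname{Var}L_N}\le C\theta d^{-1/h}\le C\lambda^2\sigma\,\ell^{-(8h+8)/m-1/h}.$$

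Take $m\ge1000$ and $h=\lceil\sqrt m\rceil$. Then $(8h+8)/m+1/h<10/\sqrt m$. The variance is therefore $O(N^{\chi'})$, with
$$\chi'=\frac{m-1+10/\sqrt m}{3m-2}<\frac13.\tag{10}$$
For a prescribed $\alpha<2$, choose $m=\max(1000,\lceil2/(2-\alpha)\rceil)$. Then $2-2/m\ge\alpha$ and $\chi'\le\chi(\alpha)+C_0(2-\alpha)^{3/2}$.

Normalizing $\rho$ only changes $n$ by a constant factor. Reparametrizing the axes by the marginal distribution functions makes the marginals uniform and preserves chains. By (5), the resulting density tends to $1$ in $\mathcal C^\alpha$ as $\varepsilon\to0$. Theorem 1 follows. ∎

*Minimal variance.—* For Theorem 2 we must show that competition among many chains cannot concentrate their maximum too sharply. We begin with the flat case. The argument uses a simple form of the resampling property of multilayer growth models [14].

**Lemma 7.** Consider a rate-one process, and let $n^c\le S\le n$. For a finite set $F\subset[S/2,S]$ and a real function $g$ on $F$, put
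$$X=\max_{r\in F}\big[L(0,(S,r))+g(r)\big].$$
Uniformly in $F$, $g$ and $y$, and up to a negligible additive error,
$$P(X\ge y)\le(1+C\lambda S^{-1/3})\,P(X\ge y+1).$$

*Proof.* Let $\xi$ be the jump set of $r\mapsto L(0,(S,r))$ on $[0,2S]$. Apply Robinson–Schensted insertion [15] to the points in order of $r$, and enter their $r$-coordinates in the recording tableau. Given its shape, this tableau is uniform among increasing fillings by numbers in $[0,2S]$. Its first row is $\xi$.

Lowering entries of the first row only relaxes the constraints on the other rows. Thus the density $p(\xi)$, on sets of any given size, does not decrease when a jump moves down.

Let $r_*$ be the least maximizer in $F$, and put $w=S^{2/3}$. Let $\nu_\pm(\xi)$ count the jumps in $I_-=(r_*-w,r_*]$ and $I_+=(r_*,r_*+w]$. By (1), both counts are $w\sqrt{S/r_*}+O(\lambda S^{1/3})$. Hence the event
$$\mathcal G=\{\nu_-+1\le\Lambda\nu_+\},\qquad\Lambda=1+C\lambda S^{-1/3},$$
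holds w.o.p.

Move a jump $a\in I_+$ to a position $b\in I_-$, obtaining $\xi'$. This raises $X$ by one and leaves $r_*$ unchanged. The change of variables $(\xi,a,b)\mapsto(\xi',b,a)$ is injective and preserves the product of Lebesgue and counting measures. Also $\nu_-(\xi')=\nu_-(\xi)+1$. Therefore
$$P(X\ge y,\mathcal G)=\int_{\{X\ge y\}\cap\mathcal G}\ \sum_{a\in\xi\cap I_+}\int_{I_-}\frac{p(\xi)}{w\nu_+(\xi)}\,db\,d\xi\le\Lambda\int_{\{X\ge y+1\}}\ \sum_{b\in\xi'\cap I_-}\int_{I_+}\frac{p(\xi')}{w\nu_-(\xi')}\,da\,d\xi'.$$
The right side is at most $\Lambda P(X\ge y+1)$. ∎

Now let $\rho$ be as in Theorem 2, and extend $\log\rho$ in $\mathcal C^\alpha$ slightly beyond the square. With $\sigma=n^{\chi(\alpha)}$, choose $s\asymp\lambda^{-3}\sigma$ so that $a=(s^3/n)^2$ is a power of $1/2$. In this section put $\theta=\lambda^{-2}s$. We prove that
$$\sup_yP\big(y\le L(A,B)\le y+\theta\big)\le C/\log n.\tag{11}$$
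By Chebyshev's inequality, this gives $\operatorname{Var}L_N\ge c\theta^2$, which is the required bound.

Every path from $A$ to $B$ crosses the staircase bounding the union of the rectangles $[0,2^{-k}]\times[0,2^ka]$, for $0\le k\le\log_2(1/a)$. The staircase has $O(\log n)$ segments. Up to exchanging the coordinates, each is $\{q_0\}\times[r_0/2,r_0]$ with $q_0r_0=a$. Let $X$ be the maximum of $L(A,z)+L(z,B)$ over one segment. It suffices to show that $P(y\le X\le y+\theta)\le C/\lambda$.

Condition on the points with $q>q_0$. Then $L(z,B)$ is a deterministic step function on the segment, so almost surely
$$X=\max_{r\in F}\big[L(A,(q_0,r))+g(r)\big]$$
for a deterministic finite set $F$ and function $g$. W.o.p., $|F|=O(n^2)$.

Put $y_i=ir_0\lambda^4/s$. Let $X_i$ be the maximum restricted to $F\cap[y_i,y_{i+1}]$, omitting empty windows. For window $i$, use the chart of Lemma 2 between $A$ and $(q_0,y_{i+3})$. There $S\asymp s^3$, and the windows have length $\asymp\lambda^4s^2$. With $W=C\lambda^4s^2$,
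$$S(W/n)^\alpha\le C\lambda^8s\,(s/\sigma)^{2+2\alpha}\le C\lambda^{-4}s=o(\theta).$$
Lemma 3 applies to endpoints between $y_{i-1}$ and $y_{i+2}$. Thus w.o.p. $X_i$ is within $o(\theta)$ of its homogeneous versions $X_i^\pm$.

The $\Pi$-optimal paths to these endpoints are also within $o(\theta)$ of optimal for $\Pi^+$. Apply Lemma 1 beyond the line $q=\lambda^{-9}q_0$. In the chart this corresponds to $\tau\asymp\lambda^{-9}S$, so $\lambda\tau^{1/3}\asymp\theta$. The slope error is $O(\lambda^{7/2}/s)$, much less than the angular width $\lambda^4/s$ of a window.

Let $U_i$ be the part with $\lambda^{-9}q_0\le q\le q_0$ of the wedge between the chart's straight lines from $A$ to $(q_0,y_{i-1/2})$ and $(q_0,y_{i+3/2})$. In this range of $q$, w.o.p., the optimal paths defining $X_i$ stay in $U_i$. Those ending at $y_{i-1}$ and $y_{i+2}$ pass strictly below and above $U_i$.

In particular, an optimal path to $y_{i+2}$ separates $U_i$ from $U_{i+3}$ with positive probability. These sets are deterministic. Hence $U_i,U_{i+3},U_{i+6},\dots$ are ordered and disjoint.

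Define $X_i^\circ$ as the maximum of
$$2\langle0,p\rangle+\big(\text{length of a chain in }U_i\text{ from }p\text{ to }(q_0,r)\big)+g(r),$$
over $p$ on the left side of $U_i$ and $r\in F\cap[y_i,y_{i+1}]$. Here $\langle0,p\rangle$ is measured in the chart. By (1), $L^+(0,p)=2\langle0,p\rangle+O(\theta)$. Consequently, w.o.p.,
$$X_i-C\theta\le X_i^\circ\le X_i^++C\theta.$$
The variables $X_i^\circ$ are independent within each residue class of $i$ modulo $3$.

Iterate Lemma 7 $O(\theta)$ times for $X_i^-$, noting that $\theta\lambda/s=1/\lambda$. Whenever $0\le y'-y=O(\theta)$, we obtain, up to a negligible error,
$$P(y\le X_i^\circ<y')\le\frac C\lambda P(X_i^\circ\ge y').$$
Within one residue class, independence then gives, again up to a negligible error,
$$P\big(y\le\max_iX_i^\circ<y'\big)\le\frac C\lambda\sum_iP(X_i^\circ\ge y')\prod_{k\ne i}P(X_k^\circ<y')\le\frac C\lambda.$$
The last sum is the probability that exactly one variable reaches $y'$. Summing over the three classes and the staircase segments proves (11), and with it Theorem 2. ∎

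*Fast and slow passengers.—* To prove Theorem 3, we use small squares of slow passengers as focusing elements. Rescale to a rate-one process in $[0,n]^2$. Take $h=4$ and $M=2^{34}$, and set
$$K=2^J\asymp n^\kappa,\qquad S=n/K,\qquad\sigma=S^{1/3}.$$
All exponents in the notation $K^{O(1)}$ below are absolute. We fix $\kappa>0$ so small that these factors are $o(\sigma^{1/2})$.

Start with one edge, and $J$ times replace every edge by $M$ parallel paths of two edges. The resulting planar graph has layers $0,\dots,K$. Number the vertices in each layer $0,1,2,\dots$ from left to right. Between consecutive layers the edges form noncrossing stars, with centers $i$ in the even layer and leaves $i'$ in the odd layer.

For each such pair of layers, let $f(0)=0$, and let $f(i+1)-f(i)$ be the half-integer separating the leaves of $i$ from those of $i+1$. Put $f^*(i')=\max_i[ii'-f(i)]$. Then
$$(i-i')^2-[i^2-2f(i)]-[i'^2-2f^*(i')]$$
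is zero on edges and at least $1$ on other pairs.

Summing over layers gives vertex values $\beta_k(i)$ of size $K^{O(1)}$ with the following property. The score
$$\sum_{0<k<K}\beta_k(i_k)-\sum_{k=1}^K(i_k-i_{k-1})^2\tag{12}$$
has the same value on all paths of the graph, and is smaller by at least $1$ on every other sequence. Add a common constant $K^{O(1)}$ to all the $\beta_k(i)$. We choose it so that they are positive, and so that any sum of them over a proper subset of the inner layers, one vertex per layer, is also smaller by at least $1$.

Place vertex $i$ of layer $k$ at $(t,x)=(kS,iK^3\sigma^2)$. Center at each inner vertex a slow square, with sides parallel to the $q,r$ axes and side length
$$\frac{K^6\sigma\beta_k(i)}{2(T-1)}=O(\sigma K^{O(1)}).$$
A chain meets at most one square in each layer. By (1), the extra weight available in a square is $K^6\sigma\beta_k(i)$, up to an error $O(\lambda\sigma^{1/3}K^{O(1)})$. For points $z,z'$ in squares of consecutive layers,
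$$2\langle z,z'\rangle=2\Delta t-K^6\sigma(\Delta i)^2+O(K^{O(1)}).$$

The weight of a chain is its length plus $T-1$ times its number of slow points. The best weight through a given sequence of squares is therefore $2n$ plus $K^6\sigma$ times the score (12), with error $O(K\lambda\sigma)$. For the upper bound, cut the chain at one point in each square. For the lower bound, pass through the lower and upper corners of each square.

A chain that skips a layer has length at most $2n+O(\lambda n^{1/3})$, and by our choice of the common constant it collects too little extra weight. Thus w.o.p. every heaviest chain follows a path of the graph.

It remains to extract independent edge weights. Put $\tau=S/K^6$. For each edge, use a translation and a Lorentz boost to place it along the $t$-axis, starting at $0$. Its other end is then within $\sigma K^{O(1)}$ of the point $z_S$ with $(t,x)=(S,0)$. Define
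$$U=\{\tau\le t\le S-\tau,\ |x|\le\lambda\tau^{-1/3}\min(t,S-t)\}.$$
Let $\xi$ be the maximum of
$$2\langle0,p\rangle+\big(\text{length of a chain in }U\text{ from }p\text{ to }p'\big)+2\langle p',z_S\rangle-2S,$$
over $p,p'$ on the two ends of $U$.

The opening angle of $U$ is of order $\lambda K^2/\sigma$, much less than the angular separation $K^3/\sigma$ of the edges. The sets $U$ of different edges are therefore disjoint. Boosts preserve area and order, so the variables $\xi$ are independent and identically distributed.

Let $z,z'$ lie within $O(\sigma K^{O(1)})$ of the two ends of the edge. Lemma 1, applied from both ends, puts the optimal path between them in $U$ for $\tau\le t\le S-\tau$. Moreover,
$$\langle z,p\rangle=\langle0,p\rangle-t(z)+O(\lambda K^{O(1)}),$$
and similarly at the other end. Applying (1) to the two end pieces gives, w.o.p.,
$$L(z,z')=2\langle z,z'\rangle+\xi+O(\lambda\sigma/K^2),\qquad|\xi|\le C\lambda\sigma.$$

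Sum along the $K$ edges. Up to $O(\sigma)$, the boarding time is a deterministic number $2n+o(n)$ plus the largest sum of the $\xi$ along a path of the graph. Truncate the $\xi$ at $\pm C\lambda\sigma$, and apply Lemma 5 with the sum of two edge weights as the bottom variable. The standard deviation is at most
$$C\lambda\sigma K^{1/4}=C\lambda n^{1/3}K^{-1/12}.$$
This gives the variance bound with $\delta_0=\kappa/13$.

Finally, add slow squares of side $n/(8T)$ in the two off-diagonal corners. They occupy a fraction $1/(32T^2)$ of the area. By (1), a chain meeting either one has weight at most
$$4n/\sqrt{8T}+2(T-1)n/(8T)+o(n)<1.7n,$$
so it is not optimal. Theorem 3 follows. ∎

*Extensions and open problems.—* The gains proved here are asymptotic and numerically tiny, so the constructions are not practical boarding rules. They show that independence, planarity and an almost constant density do not force fluctuations of KPZ size, while a Lipschitz gradient does, up to logarithms.

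Three questions remain open. First, the best exponent for a fixed $\alpha<2$ is determined here only to first order in $2-\alpha$. Second, Theorem 2 concerns densities and does not cover the discontinuous two-group lens of [4]. Third, we do not know whether the slow set in Theorem 3 can be chosen independently of $N$.

---

**References**

[1] J.-D. Deuschel and O. Zeitouni, Ann. Probab. **23**, 852 (1995).

[2] E. Bachmat, D. Berend, L. Sapir, S. Skiena, and N. Stolyarov, J. Phys. A **39**, L453 (2006).

[3] J. Baik, P. Deift, and K. Johansson, J. Amer. Math. Soc. **12**, 1119 (1999).

[4] E. Bachmat, S. Erland, V. Frette, and J. Kaupužs, *Lenses in Minkowski space optimize queues by hiding bottleneck units*, arXiv:2306.08307.

[5] P. S. Dey, M. Joseph, and R. Peled, *Longest increasing path within the critical strip*, arXiv:1808.08407.

[6] E. Bachmat, *Analysis of disk scheduling, increasing subsequences and space-time geometry*, arXiv:math/0601025.

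[7] B. Derrida and R. B. Griffiths, Europhys. Lett. **8**, 111 (1989); J. Cook and B. Derrida, J. Stat. Phys. **57**, 89 (1989).

[8] P. Hartman and A. Wintner, Amer. J. Math. **73**, 132 (1951).

[9] M. Löwe and F. Merkl, Stochastic Process. Appl. **93**, 1 (2001); M. Löwe, F. Merkl, and S. Rolles, J. Theoret. Probab. **15**, 1031 (2002).

[10] R. Basu, V. Sidoravicius, and A. Sly, *Last passage percolation with a defect line and the solution of the slow bond problem*, arXiv:1408.3464.

[11] C. M. Newman, *A surface view of first-passage percolation*, in Proceedings of the ICM, Zürich 1994; K. Johansson, Probab. Theory Related Fields **116**, 445 (2000).

[12] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions* (Princeton University Press, 1970), Chap. VI, Theorem 2.

[13] M. Bramson and O. Zeitouni, Ann. Probab. **37**, 615 (2009).

[14] M. Prähofer and H. Spohn, J. Stat. Phys. **108**, 1071 (2002); I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

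[15] C. Schensted, Canad. J. Math. **13**, 179 (1961).
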